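# Exact Semi-Modular Posteriors and Optimal Partial Cuts for Copula Models with Locally Misspecified Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-modular inference gives each marginal of a copula model an influence parameter $\gamma_j\in[0,1]$ that limits its effect on the copula. The existing construction uses a pseudo likelihood, and leaves open whether partial cuts can be calibrated or optimal. We construct partial cuts from an exact likelihood, by conditioning on the ranks and on a random fraction $\gamma_j$ of the values of variable $j$ with their row labels removed. For independent observations in fixed dimension from a correctly specified regular copula, we prove a Bernstein–von Mises theorem at every $\gamma$. We then allow each marginal to be correct, arbitrary, or wrong by order $1/n$ in chi-square divergence. For suitable $\gamma$, the derandomized posterior median is locally asymptotically minimax among all estimators for the probability of overshooting or undershooting. For squared error, a convex program selects a $\gamma$ that is minimax among asymptotically linear estimators, is within a factor $5/4$ of minimax overall, and gives uniformly valid 95% intervals. If one marginal is suspect, with divergence at most $\varepsilon$, this choice is $\gamma_j=1/(1+n\varepsilon)$ for every such copula. In explicit bivariate models it improves by an unbounded factor on the existing pseudo likelihood and on pooling the cut and conventional estimates.

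## 1 Introduction

Parametric marginals can sharpen inference about a copula when they are right, and bias it when they are wrong. Cutting feedback (Plummer, 2015) removes the bias and gives up the gain. Semi-modular inference (SMI; Carmona and Nicholls, 2020) seeks a compromise. For copula models, Smith et al. (2025) cut all the marginals by passing to ranks. Kock et al. (2026) give each of the $d$ marginals its own influence parameter, which mixes its ranks with its parametric probability transforms.

That proposal raises three questions. Can a partial cut give valid uncertainty statements? How should the influence parameters depend on how wrong the marginals may be? And is one number per marginal enough, or could a different procedure use imperfect marginals much better? Kock et al. prove concentration at a $\gamma$-dependent limit, and leave the optimal $\gamma$ for future research.

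We answer these questions for a correctly specified regular copula in fixed dimension. The marginals that are partially cut may be wrong by order $1/n$ in chi-square divergence, which is the scale at which bias and sampling error compete. Our device is to *unlink* a marginal: we keep its ranks and a random fraction $\gamma_j$ of its values, but forget which rows those values came from. The result is a statistic with an exact likelihood. Its posterior is asymptotically normal, and its variance equals the worst-case mean squared error of the derandomized posterior median over a set of marginals determined by $\gamma$. Suitable choices of $\gamma$ attain the local asymptotic minimax bounds, exactly for overshoot and undershoot probabilities and within $5/4$ for squared error. Thus one number per marginal is enough. How that number is used matters, since the existing interpolation can lose an arbitrarily large factor.

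Several lines of work are close to ours. Frazier and Nott (2025) study SMI under local misspecification by pooling cut and conventional posteriors. Bonhomme and Weidner (2022) and Armstrong and Kolesár (2021) derive optimal one-step and moment estimators under local misspecification. The ridge form of our influence function is familiar from their work, and our lower bounds use the hardest one-dimensional subproblems of Donoho (1994). Conditioning on an insufficient statistic for robustness is studied by Lewis et al. (2021), and samples with lost labels by DeGroot and Goel (1980).

At $\gamma=0$ our likelihood is the rank likelihood of Hoff (2007). Hoff et al. (2014) prove its local asymptotic normality for Gaussian copulas, using a conditioning argument of Le Cam and Yang (1988) and Bickel and Ritov (1997) that we also use. For a partial cut, invariance under monotone transformations is no longer available. We replace it by a transformation that reassigns the retained values to other rows.

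Section 2 gives background, and Section 3 defines the posterior and the selection problem. Section 4 states the results, Section 5 gives two examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

### 2.1 Copula models and their scores

The data $\mathcal D=\{y_1,\dots,y_n\}$ are independent draws from a distribution with copula $C(\cdot;\psi)$, copula density $c(\cdot;\psi)$ and continuous marginals $G_1,\dots,G_d$. The working marginals are $F_j(\cdot;\eta_j)$, with densities $f_j(\cdot;\eta_j)$, and $\eta_j$ may be absent. Write $\theta=(\psi,\eta)$. The target is $\tau=v^\top\psi$ for a fixed $v\ne0$.

Let $P_0$ be the working model at $\theta_0$, and put $U_{ij}=F_j(y_{ij};\eta_{0j})$ and $c=c(\cdot;\psi_0)$. Norms and inner products are those of $L^2(P_0)$. For $f$ with mean zero, $\mathbb G_nf=n^{-1/2}\sum_i f(U_i)$. Let $\dot\ell$ be the score for $\psi$, and let $\ell_j=\partial_j\log c$ and $\ell_{jk}=\partial_j\partial_k\log c$.

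A perturbation of marginal $j$ has a score $h_j\in L_0^2[0,1]$, the space of square integrable functions with mean zero. With $H_j(x)=\int_0^xh_j$, define

$$A_jh_j=h_j(U_j)+H_j(U_j)\ell_j(U),\qquad s_{t,h}=t^\top\dot\ell+\sum_jA_jh_j .$$

Then $s_{t,h}$ is the joint score when $\psi$ moves in direction $t$ and the marginals in directions $h_j$ (Bickel et al., 1993, Section 4.7; Segers et al., 2014). Let $g_j(U_j)$ be the marginal score for $\eta_j$. We write $h_j^\perp$ for the part of $h_j$ orthogonal to the components of $g_j$. This is the part that the working marginal cannot fit.

### 2.2 Cuts and partial cuts

Let $r_{ij}$ be the rank of $y_{ij}$ in column $j$, and let $R=(r_{ij})$. For observation $i$, Kock et al. (2026) integrate the copula density over a box with sides $(1-\gamma_j)/(n+1)$ and upper corner

$$\gamma_jF_j(y_{ij};\eta_j)+(1-\gamma_j)\frac{r_{ij}}{n+1},\qquad j=1,\dots,d. \tag{1}$$

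A side of length zero means evaluation at a point. They multiply these integrals by all the marginal densities. The boxes have width of order $1/n$, whereas the error in a rank as an estimate of $G_j(y_{ij})$ has order $n^{-1/2}$. The copula therefore has no room to correct that error.

## 3 Exact posteriors for partially cut marginals

### 3.1 Unlinking the marginals

Draw independent marks $\xi_{ij}\sim\text{Bernoulli}(\gamma_j)$, independently of the data. Let $Z_j=\{y_{ij}:\xi_{ij}=1\}$, regarded as an unordered set, and define

$$S_\gamma=(R,Z_1,\dots,Z_d).$$

Given $w_j\in(0,1)^{n-|Z_j|}$, pool its entries with the numbers $F_j(z;\eta_j)$, $z\in Z_j$. Let $u_{ij}$ be the $r_{ij}$th smallest pooled value. Appendix A shows that the likelihood of $S_\gamma$ is

$$p(S_\gamma\mid\theta)\propto\Big\{\prod_{j=1}^d\prod_{z\in Z_j}f_j(z;\eta_j)\Big\}\int\prod_{i=1}^nc(u_i;\psi)\,dw_1\cdots dw_d . \tag{2}$$

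We call $p(\psi\mid S_\gamma)$ the *unlinked posterior*. It is an ordinary conditional distribution under the working model.

If $\gamma_j=1$, column $j$ can be reconstructed from $S_\gamma$, so $\gamma=(1,\dots,1)$ gives the conventional posterior. If $\gamma_j=0$, the law of $S_\gamma$ does not depend on $G_j$. In between, the pooled values are a mixture of parametric transforms and uniform variables with weights $\gamma_j$ and $1-\gamma_j$. This parallels (1), except that the variables $w_j$ are updated by the copula.

### 3.2 Removing the randomization

For each draw of the marks, take the posterior $p$-quantile of $\tau$. Let $\hat\tau_{\gamma,p}$ be its lower median over the marks, with $\mathcal D$ held fixed. This is a deterministic function of the data. With $\Phi$ the standard normal distribution function, we report

$$\hat\tau_\gamma=\hat\tau_{\gamma,1/2},\qquad \mathrm{CI}_\gamma(z)=[\hat\tau_{\gamma,\Phi(-z)},\ \hat\tau_{\gamma,\Phi(z)}].$$

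### 3.3 Misspecification budgets

Classify each marginal as trusted, suspect or unrestricted, and let $J$ index the suspect ones. A *budget* is a compact convex set $\mathcal K\subset[0,\infty)^J$ that has nonempty interior and is closed under decreasing coordinates. Write $\chi^2(G\|F)=\int(dG/dF-1)^2dF$, taken to be infinite unless $G\ll F$.

Let $\mathcal P_n(L)$ contain all laws such that, for some $\theta$ with $\sqrt n|\theta-\theta_0|\le L$:

- the copula is $C(\cdot;\psi)$;
- each trusted marginal equals $F_j(\cdot;\eta_j)$;
- the vector $\big(n\chi^2(G_j\|F_j(\cdot;\eta_j))\big)_{j\in J}$ lies in $\mathcal K$;
- each unrestricted marginal is continuous.

No smoothness is imposed on the misspecification. For an estimator sequence $T=(T_n)$, define

$$\mathcal R(T)=\lim_{L\to\infty}\limsup_n\sup_{P\in\mathcal P_n(L)}\mathbb E_P\min\{n(T_n-\tau)^2,L\},$$

$$\mathcal R_\delta(T)=\lim_{L\to\infty}\limsup_n\sup_{P\in\mathcal P_n(L)}\max_{\pm}P\{\pm\sqrt n(T_n-\tau)\ge\delta\}.$$

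The second is the overshoot and undershoot criterion of Huber (1968). We call $T$ *asymptotically linear* if $\sqrt n(T_n-\tau_0)=\mathbb G_nf+o_p(1)$ under $P_0$ for some square integrable $f$ with mean zero.

Put $\kappa_j=\gamma_j/(1-\gamma_j)$. We call $\gamma$ *compatible* if it equals one on trusted marginals, equals zero on unrestricted ones, and is less than one on $J$. It is *within budget* if, in addition,

$$\lambda_\gamma:=\max_{\rho\in\mathcal K}\sum_{j\in J}\kappa_j\rho_j\le1 .$$

The compatible vector that vanishes on $J$ is denoted by the subscript "cut".

## 4 Theoretical behavior of the unlinked posterior

The results use Assumptions 1–3 of Appendix B. These require regular and identifiable parametric families, a positive twice continuously differentiable copula density with controlled boundary behavior, and a proper prior that is continuous and positive at $\theta_0$. The boundary conditions hold for Gaussian, Student, Clayton, Gumbel and skew-normal copulas.

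### 4.1 Asymptotic shape

Define the matrix $I_\gamma$ by

$$t^\top I_\gamma t=\min_h\Big\{\|s_{t,h}\|^2+\sum_j\kappa_j\|h_j^\perp\|^2\Big\}, \tag{3}$$

where $\kappa_j=\infty$ imposes $h_j^\perp=0$ at no cost. This matrix is positive definite. Let $V_\gamma=v^\top I_\gamma^{-1}v$ and $t^*=I_\gamma^{-1}v$. Let $h^*$ be the minimizer in (3) at $t^*$, and put $\phi_\gamma=s_{t^*,h^*}$.

**Theorem 1.** *Under Assumptions 1–3, fix $\gamma\in[0,1]^d$ and let the data come from $P_0$. There are functions $\mu_n$ of $S_\gamma$, converging in law to $N(0,I_\gamma^{-1})$, such that the total variation distance between the unlinked posterior of $\sqrt n(\psi-\psi_0)$ and $N(\mu_n,I_\gamma^{-1})$ tends to zero in probability. For each $p\in(0,1)$,*

$$\sqrt n(\hat\tau_{\gamma,p}-\tau_0)=\mathbb G_n\phi_\gamma+\Phi^{-1}(p)V_\gamma^{1/2}+o_p(1). \tag{4}$$

Marginals with $\gamma_j=0$ enter only through ranks. They can therefore be replaced by arbitrary continuous distributions, with $U_{ij}=G_j(y_{ij})$.

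### 4.2 Optimal influence parameters

**Theorem 2.** *Under Assumptions 1–3, the following hold for every classification of the marginals and every budget $\mathcal K$.*

*(a) If $\gamma$ is within budget, then $\mathcal R(\hat\tau_\gamma)\le V_\gamma$. Moreover, for every $z\ge\sqrt3$ and every $L$,*

$$\liminf_n\inf_{P\in\mathcal P_n(L)}P\{\tau\in\mathrm{CI}_\gamma(z)\}\ge1-2\Phi(-z).$$

*(b) $V_\gamma$ is convex in $(\kappa_j)_{j\in J}$, and attains its minimum $V^*$ over within-budget vectors at some $\gamma^*$. We have $\mathcal R(\hat\tau_{\gamma^*})=V^*$. Every asymptotically linear estimator has $\mathcal R(T)\ge V^*$, and every estimator has $\mathcal R(T)\ge\frac45V^*$.*

*(c) For every $\delta>0$, there is a compatible $\gamma$ such that $\hat\tau_\gamma$ minimizes $\mathcal R_\delta$ among all estimators.*

*(d) If $\mathcal K=\{\rho\ge0:\sum_j\rho_j/\bar\rho_j\le1\}$, one can take $\gamma_j^*=1/(1+\bar\rho_j)$ for $j\in J$. For any budget containing $(\bar\rho,\dots,\bar\rho)$, we have $V^*\ge V_{\rm cut}\,\bar\rho/(1+\bar\rho)$.*

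When the budget is unknown, influence can be selected from the data by the method of Lepski (1990). Fix compatible vectors $\gamma_{\rm cut}=\gamma^0\le\dots\le\gamma^m$ and $z\ge\sqrt3$. Intersect the intervals $\mathrm{CI}_{\gamma^k}(z)$ in order, and let $T_n$ be the midpoint of the last nonempty intersection.

**Corollary 1.** *Under Assumptions 1–3, for every budget and every $\gamma^k$ within it,*

$$\mathcal R(T)\le4z^2\big\{V_{\gamma^k}+(m+1)^{1/2}e^{-z^2/4}V_{\rm cut}\big\}.$$

*The estimator remains $\sqrt n$-consistent when the suspect marginals are arbitrary continuous distributions.*

### 4.3 Interpretation

Theorem 2(a) covers every nominal level of at least 91.7%. Part (b) gives a selection rule: among within-budget vectors, minimize the asymptotic posterior variance. In general $\gamma^*$ depends on $\theta_0$ and $v$, but by (4) the interval lengths estimate $V_\gamma$ consistently on any finite grid.

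For the budget in part (d), the answer depends on neither the copula nor the target. With one suspect marginal whose divergence is at most $\varepsilon$, it retains about $n/(1+n\varepsilon)$ of the values. A similar form arises for tempering in Miller and Dunson (2019).

Part (d) also limits the value of imperfect marginals. If all suspect marginals may simultaneously be wrong by $10/n$, no asymptotically linear method reduces the risk of the cut by more than $1/11$. This holds in every dimension and for every copula satisfying the assumptions.

## 5 Examples

**Gaussian copula:** Take $d=2$, correlation $\psi$, fully specified working marginals, and a common influence parameter $\gamma$. Then

$$I_\gamma=\frac{1+\gamma\psi_0^2}{(1-\psi_0^2)^2}. \tag{5}$$

The information moves linearly from its value for ranks to its value for known marginals.

**An unbounded gain:** For odd $N\ge9$ and $\psi\in[-1,1]$, let

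$$c(u;\psi)=1+\tfrac12\cos\{2\pi(u_1-N^2u_2)-\psi q(u_2)\},\qquad q(x)=\sqrt2\{\sin4\pi x+\sin4\pi Nx\}.$$

Take $\psi_0=0$, a uniform prior and uniform working marginals. The first marginal is trusted, and the second is suspect with $\mathcal K=[0,N^{-2}]$. The subscript "full" denotes $\gamma=(1,1)$.

**Theorem 3.** *In this model $\mathcal R(\hat\tau_{\gamma^*})<8$. In contrast, $\mathcal R(T)\ge N^2/30$ for:*

*(i) the maximizer of the pseudo likelihood based on (1), for every fixed $\gamma\in[0,1]^2$;*

*(ii) every estimator $\hat\tau_{\rm full}+n^{-1/2}g\{\sqrt n(\hat\tau_{\rm cut}-\hat\tau_{\rm full})\}$ with $g$ continuous.*

Class (ii) includes the cut and conventional estimates, their fixed averages, and shrinkage rules of the type used by Frazier and Nott (2025). In this model, one feature of the suspect marginal can be used with little bias and another cannot. Pooling weights both equally, whereas the unlinked posterior separates them.

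## 6 Conclusion

A partial cut of a marginal can be obtained by conditioning on less data. For regular copulas with locally misspecified marginals, this gives valid intervals, and one influence parameter per marginal reaches the minimax bounds of Theorem 2.

The results concern the copula parameter and are asymptotic in fixed dimension. We have not analyzed computation. The likelihood (2) has at most $nd$ latent variables, and derandomization repeats the fit over draws of the marks. It remains to find variational approximations that preserve these guarantees.

# Appendix

## A The unlinked likelihood

First use the independence copula with the working marginals. By exchangeability within each column, $R$ is uniform and independent of the sets of marked and unmarked values. Hence $S_\gamma$ has density proportional to the factor in braces in (2). Given $S_\gamma$, the probability transforms of the unmarked values, listed in random order, are independent uniform variables $w$.

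The model with copula $C(\cdot;\psi)$ has density $\prod_ic(u_i;\psi)$ with respect to this model, and $u$ is the function of $(S_\gamma,w)$ defined in Section 3.1. Integrating over $w$ gives (2). It also shows that the conditional density of $w$ given $S_\gamma$ is proportional to $\prod_ic(u_i;\psi)$.

## B Theory

### B.1 Assumptions and preliminary results

Throughout, $M$ and $\epsilon$ denote positive constants that may change between uses.

**Assumption 1.** The families $c(\cdot;\psi)$ and $f_j(\cdot;\eta_j)$ are differentiable in quadratic mean at the interior points $\psi_0$ and $\eta_{0j}$, with nonsingular information. For every $\epsilon>0$,
$$\inf_{|\psi-\psi_0|>\epsilon}\|C(\cdot;\psi)-C(\cdot;\psi_0)\|_\infty>0,$$
and likewise for each $F_j$.

**Assumption 2.** The density $c$ is positive and $C^2$ on $(0,1)^d$, and satisfies the following.

(i) For every $L$ there is $M$ such that, if $u'$ is $u$ with $u_j$ replaced by $u_j'$ and $|\operatorname{logit}u_j'-\operatorname{logit}u_j|\le L$, then
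$$\int\frac{\{c(u')-c(u)\}^2}{c(u)}\,du_{-j}\le M(\operatorname{logit}u_j'-\operatorname{logit}u_j)^2 .$$

(ii) For every compact $E\subset(0,1)$ there is $M$ such that $|\ell_{jk}(u)|\le M\sum_l\{u_l(1-u_l)\}^{-1/2}$ whenever $u_j,u_k\in E$.

**Assumption 3.** The prior density is $p(\psi)\prod_jp(\eta_j)$. Each factor is proper, and is continuous and positive at its component of $\theta_0$.

A sequence of densities $p_n$ has *score* $s$ at $p_0$ if $\sqrt n(\sqrt{p_n}-\sqrt{p_0})\to s\sqrt{p_0}/2$ in $L^2$. The log likelihood ratio of $n$ observations is then $\mathbb G_ns-\|s\|^2/2+o_p(1)$ (van der Vaart, 1998, Theorem 7.2 and Lemma 25.14).

**Lemma 1.** *(i) Each $A_j$ is bounded, $\mathbb E(\ell_j\mid U_j)=0$, and $\mathbb E(s_{t,h}\mid U_j)=h_j(U_j)$. Consequently $\|h_j\|\le\|s_{t,h}\|$, and $\|s_{t,h}\|$ is equivalent to $|t|+\sum_j\|h_j\|$. For $f$ smooth on $[0,1]^d$,*

$$\langle f,A_jh_j\rangle=-\mathbb E\{H_j(U_j)\partial_jf(U)\}. \tag{6}$$

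*(ii) If $\sqrt n(\psi_n-\psi_0)\to t$ and the marginal densities have scores $h_j(U_j)$, then the joint densities have score $s_{t,h}$.*

*Proof.* (i) Assumption 2(i) and Fatou's lemma give
$$\mathbb E(\ell_j^2\mid U_j=x)\le M\{x(1-x)\}^{-2}.$$
Hardy's inequality, $\int H_j^2\{x(1-x)\}^{-2}dx\le M\|h_j\|^2$, then shows that $A_j$ is bounded.

Derivatives of functions $H_j\in C_c^\infty(0,1)$ are dense in $L_0^2[0,1]$. For such $H_j$ we have $cA_jh_j=\partial_j(H_jc)$. Integration in $u_j$ gives (6) and $\mathbb E(A_jh_j\mid U_{-j})=0$, and both extend by continuity. Taking $f=1$ gives $\mathbb E(\ell_j\mid U_j)=0$. Also $\mathbb E(\dot\ell\mid U_j)=0$, since every copula has uniform marginals. This proves the formula for $\mathbb E(s_{t,h}\mid U_j)$. The norm equivalence follows because the information for $\psi$ is nonsingular.

(ii) For marginals $G$ with densities, the map
$$\mathcal U_Ga(y)=a(G_1(y_1),\dots,G_d(y_d))\prod_jG_j'(y_j)^{1/2}$$
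is an isometry from $L^2([0,1]^d)$ into $L^2(\mathbb R^d)$. For fixed $a$ it is continuous in the root marginal densities. This is immediate for continuous $a$ and follows by approximation in general. The root joint density is $\mathcal U_G\sqrt{c(\cdot;\psi)}$.

Along a smooth path of marginals whose current scores are $h_j\circ G_j$, the pointwise derivative of $\mathcal U_G\sqrt c$ is $\frac12\mathcal U_G(s_{0,h}\sqrt c)$. Integrate this along the great-circle arcs joining the root densities of $G_j$ and $\tilde G_j$. By part (i) and Minkowski's inequality,

$$\|\mathcal U_G\sqrt c-\mathcal U_{\tilde G}\sqrt c\|_{L^2}\le M\sum_j\big\|(G_j')^{1/2}-(\tilde G_j')^{1/2}\big\|_{L^2}. \tag{7}$$

Along $G_j=F_j+aH_j(F_j)$, with $F_j=F_j(\cdot;\eta_{0j})$ and $H_j\in C_c^\infty(0,1)$, the same derivative is $L^2$-continuous in $a$. This proves the claim for these paths when $\psi_n=\psi_0$. Density and (7) extend it to all marginal sequences. Finally, apply $\mathcal U_G$ to $\sqrt n\{\sqrt{c(\cdot;\psi_n)}-\sqrt c\}$ and use continuity to add the term $t^\top\dot\ell$. ∎

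Lemma 1 shows that (3) has a unique minimizer and that $I_\gamma$ is positive definite. It follows that $(t^*,h^*)$ is the unique maximizer in

$$V_\gamma=\max_{t,h}\Big\{2v^\top t-\|s_{t,h}\|^2-\sum_j\kappa_j\|h_j^\perp\|^2\Big\}. \tag{8}$$

The first-order condition is

$$\langle\phi_\gamma,s_{t,h}\rangle-v^\top t=-\sum_{\gamma_j<1}\kappa_j\langle h_j^{*\perp},h_j^\perp\rangle, \tag{9}$$

for all $(t,h)$ with $h_j^\perp=0$ whenever $\gamma_j=1$. In particular,

$$V_\gamma=v^\top t^*=\sigma^2+B^2,\qquad\sigma=\|\phi_\gamma\|>0,\qquad B^2=\sum_{\gamma_j<1}\kappa_j\|h_j^{*\perp}\|^2. \tag{10}$$

The next two lemmas determine which linear statistics $S_\gamma$ reveals. We extend $\mathbb G_n$ and the norm to functions of $(U,\xi)$. Let $\mathcal H$ be the Hilbert space of functions

$$f=s(U)+\sum_{0<\gamma_j<1}(\xi_j-\gamma_j)k_j(U_j), \tag{11}$$

where $s$ and the $k_j$ are square integrable with mean zero. For $h$ with $h_j=0$ whenever $\gamma_j=1$, put

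$$b_h=s_{0,h}-\sum_{\gamma_j<1}\frac{\xi_j-\gamma_j}{1-\gamma_j}h_j(U_j),\qquad\text{so that}\qquad\|b_h\|^2=\|s_{0,h}\|^2+\sum_{\gamma_j<1}\kappa_j\|h_j\|^2 .$$

By Lemma 1 these functions form a closed subspace $\mathcal B$ of $\mathcal H$.

**Lemma 2 (Relinking).** *For each $b\in\mathcal B$ there are $W_n>0$ such that, under $P_0$,*
$$\mathbb E(W_n\mid S_\gamma)=1,\qquad\log W_n=\mathbb G_nb-\tfrac12\|b\|^2+o_p(1).$$

*Proof.* By density and a diagonal argument, it suffices to treat $b=b_h$ with each $H_j$ smooth and supported in a compact interval $E\subset(0,1)$.

**Step 1.** For $\gamma_j<1$, let
$$Q_j(x)=x+\frac{H_j(x)}{(1-\gamma_j)\sqrt n},$$
which is an increasing diffeomorphism of $[0,1]$ for large $n$. Apply $Q_j$ to the unmarked values in column $j$ of $U$, and keep the marked values. Sort the result and give row $i$ the $r_{ij}$th smallest value $U_{ij}'$. This preserves $S_\gamma$, although the marked values generally move to other rows. Define

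$$W_n=\prod_i\frac{c(U_i')}{c(U_i)}\prod_{i,j:\,\xi_{ij}=0}Q_j'(U_{ij}).$$

The change of variables $w_j\mapsto Q_j(w_j)$ in the conditional density of Appendix A gives $\mathbb E(W_n\mid S_\gamma)=1$.

**Step 2.** Put $D_{ij}=\sqrt n(U_{ij}'-U_{ij})$. This depends only on the values and marks in column $j$, and it vanishes unless $U_{ij}\in E$. It is uniformly bounded, because sorting does not increase supremum distance. We claim that

$$\max_i|D_{ij}-H_j(U_{ij})|=o_p(1). \tag{12}$$

Only $\gamma_j<1$ needs proof. Let $\hat F$ and $\hat F_{\rm new}$ be the empirical distribution functions of the old and new columns. Let $\hat F^0(x)=n^{-1}\sum_i(1-\xi_{ij})1\{U_{ij}\le x\}$, which has mean $(1-\gamma_j)x$. Asymptotic equicontinuity of the empirical process gives, uniformly in $x$,

$$\hat F_{\rm new}(x)-\hat F(x)=\hat F^0(Q_j^{-1}x)-\hat F^0(x)=-n^{-1/2}H_j(x)+o_p(n^{-1/2}).$$

It also gives $\hat F(U_{ij}')-\hat F(U_{ij})=n^{-1/2}D_{ij}+o_p(n^{-1/2})$, uniformly in $i$. Since $\hat F_{\rm new}(U_{ij}')=r_{ij}/n=\hat F(U_{ij})$, (12) follows.

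**Step 3.** By Taylor's theorem, for points $\bar U_i$ between $U_i$ and $U_i'$,

$$\sum_i\log\frac{c(U_i')}{c(U_i)}=\frac1{\sqrt n}\sum_{i,j}D_{ij}\ell_j(U_i)+\frac1{2n}\sum_{i,j,k}D_{ij}D_{ik}\ell_{jk}(\bar U_i).$$

Given the values and marks in column $j$, the variables $\ell_j(U_i)$ are independent and centered, with bounded variance when $U_{ij}\in E$. Replacing $D_{ij}$ by $H_j(U_{ij})$ in the first sum therefore creates an error whose conditional variance is $o_p(1)$, by (12).

In the second sum, only terms with $U_{ij},U_{ik}\in E$ contribute. Coordinates in $E$ stay in $E$ and the others do not move. Assumption 2(ii) thus gives the integrable envelope $M\sum_l\{U_{il}(1-U_{il})\}^{-1/2}$. By (12), dominated convergence and the law of large numbers, the second term tends to $\frac12\sum_{j,k}\mathbb E(H_jH_k\ell_{jk})$.

Expanding the logarithms of the Jacobians now gives

$$\log W_n=\mathbb G_nb_h-\frac12\Big\{\sum_{\gamma_j<1}\frac{\|h_j\|^2}{1-\gamma_j}-\sum_{j,k}\mathbb E(H_jH_k\ell_{jk})\Big\}+o_p(1).$$

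Apply the same calculation with $\gamma=0$ and the same $h$. Then $W_n$ is the likelihood ratio of a sequence with score $s_{0,h}$, by Lemma 1(ii), so the expression in braces equals $\|s_{0,h}\|^2$. Since $1/(1-\gamma_j)=1+\kappa_j$, it equals $\|b_h\|^2$ for the original $\gamma$. ∎

**Lemma 3.** *If $f\in\mathcal H$ is orthogonal to $\mathcal B$, then under $P_0$ the variable $\mathbb G_nf$ differs by $o_p(1)$ from a function of $S_\gamma$.*

*Proof.* Write $f$ as in (11), and let $A_j^*$ be the adjoint of $A_j$. Orthogonality to $\mathcal B$ means that $A_j^*s=\gamma_jk_j$ when $0<\gamma_j<1$, and $A_j^*s=0$ when $\gamma_j=0$. Define $k_j=A_j^*s$ when $\gamma_j=1$. Then

$$f=\Big\{s-\sum_j(A_j^*s)(U_j)\Big\}+\sum_{\gamma_j>0}\xi_jk_j(U_j).$$

Applying $\mathbb G_n$ to the last sum gives a function of the sets $Z_j$. For smooth $s$ with mean zero we have the familiar rank expansion (Genest et al., 1995)

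$$n^{-1/2}\sum_is(r_i/n)=\mathbb G_n\Big(s-\sum_jA_j^*s\Big)+o_p(1). \tag{13}$$

Indeed, the $j$th linear Taylor term is $\sqrt n$ times a V-statistic with bounded kernel $\partial_js(U_i)(1\{U_{kj}\le U_{ij}\}-U_{ij})$. By (6), its Hájek projection is $-\mathbb G_nA_j^*s$. The Taylor remainder is $O_p(n^{-1/2})$. Since each $A_j^*$ is bounded, a diagonal argument over smooth approximations covers general $s$. ∎

### B.2 Proof of Theorem 1

Omit from $\theta$ each $\eta_j$ with $\gamma_j=0$, since it integrates out. Write $a=(t,e)=\sqrt n(\theta-\theta_0)$.

**Step 1.** By Lemma 1, the full-data score in direction $a$ is $a^\top\dot\ell_\theta=s_{t,k}$, where $k_j=e_j^\top g_j$. Let $\Pi$ be the orthogonal projection in $\mathcal H$ onto $\mathcal B^\perp$, and let $\mathcal J$ be the covariance matrix of $\Pi\dot\ell_\theta$. Then

$$a^\top\mathcal Ja=\min_h\Big\{\|s_{t,k+h}\|^2+\sum_{\gamma_j<1}\kappa_j\|h_j\|^2\Big\}, \tag{14}$$

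where $h_j=0$ when $\gamma_j=1$. If this vanishes, Lemma 1 gives $t=0$ and $k+h=0$. Also $h_j=0$ whenever $\gamma_j>0$, so $e=0$. Thus $\mathcal J$ is positive definite.

By Lemma 3 there is a function $\Delta_n$ of $S_\gamma$ with $\Delta_n=\mathbb G_n\Pi\dot\ell_\theta+o_p(1)$. Put
$$\tilde L_n(a)=\exp(a^\top\Delta_n-a^\top\mathcal Ja/2).$$
Let $\Lambda_n(a)$ and $L_n(a)$ be the likelihood ratios of $(\mathcal D,\xi)$ and of $S_\gamma$. Apply Lemma 2 to $b=a^\top(\dot\ell_\theta-\Pi\dot\ell_\theta)$. By Pythagoras' theorem,
$$\Lambda_n(a)-\tilde L_n(a)W_n=o_p(1).$$

Both $\Lambda_n(a)$ and $W_n$ are nonnegative, have mean at most one, and converge in law to variables with mean one. They are therefore uniformly integrable. Moreover, $L_n(a)-\mathbb E\{\Lambda_n(a)\mid S_\gamma\}$ is nonnegative, with mean at most $1-\mathbb E\Lambda_n(a)\to0$. Conditioning on $S_\gamma$ gives, for each $a$ and $M_0$,

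$$\mathbb E\big[|L_n(a)-\tilde L_n(a)|\,1\{|\Delta_n|\le M_0\}\big]\to0. \tag{15}$$

**Step 2.** Define
$$\mathsf d(\theta)=\|C(\cdot;\psi)-C(\cdot;\psi_0)\|_\infty+\sum_j\|\gamma_jF_j(\cdot;\eta_j)-\gamma_jF_j(\cdot;\eta_{0j})\|_\infty .$$
The derivative of $C(\cdot;\psi)$ in supremum norm is $t\mapsto\mathbb E[t^\top\dot\ell\,1\{U\le\cdot\}]$, which is injective. The same holds for each $F_j$. Assumption 1 therefore gives $\mathsf d(\theta)\ge\epsilon\min(|\theta-\theta_0|,1)$.

Form $\hat{\mathsf d}_n$ by replacing $C(\cdot;\psi)$ with the empirical distribution function of the $r_i/n$, and $\gamma_jF_j(y;\eta_j)$ with $n^{-1}\sum_{z\in Z_j}1\{z\le y\}$. This is a function of $S_\gamma$. The error of the empirical copula is at most $d+1$ times that of the empirical distribution function of the true probability transforms.

Kiefer's (1961) inequality states that $P(\sqrt n\|\hat F-F\|_\infty>x)\le Me^{-x^2}$ for any distribution in fixed dimension. It applies to the marked values too, by placing unmarked values at $+\infty$. Hence, uniformly in $\theta$,
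$$P_\theta\{\sqrt n|\hat{\mathsf d}_n-\mathsf d(\theta)|>x\}\le Me^{-\epsilon x^2}.$$
For $E_n=\{|\Delta_n|\le M_0,\ \sqrt n\,\hat{\mathsf d}_n\le M_0\}$ it follows that

$$\mathbb E\{L_n(a)1_{E_n}\}\le P_\theta(E_n)\le M\exp\{-\epsilon\min(|a|^2,n)\}. \tag{16}$$

**Step 3.** On a fixed neighborhood of $\theta_0$ the prior is bounded, so (15) and (16) permit dominated convergence in $a$. The complement contributes $O(n^{\dim\theta/2}e^{-\epsilon n})$, because the prior is proper. Thus

$$\mathbb E\Big[1_{E_n}\int\big|L_n(a)p(\theta_0+a/\sqrt n)-\tilde L_n(a)p(\theta_0)\big|\,da\Big]\to0 .$$

The integral of $\tilde L_n$ is bounded below, and $\liminf_n P_0(E_n)\to1$ as $M_0\to\infty$. The posterior of $a$ is therefore asymptotically $N(\mathcal J^{-1}\Delta_n,\mathcal J^{-1})$ in total variation.

**Step 4.** The vector $a^*=\mathcal J^{-1}(v,0)$ maximizes $2v^\top t-a^\top\mathcal Ja$. Insert (14) and optimize over $e$ with $k+h$ fixed. The result is exactly (8). Since $v$ is arbitrary, the $\psi$-block of $\mathcal J^{-1}$ is $I_\gamma^{-1}$, which proves the first assertion. The same calculation gives

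$$a^{*\top}\Pi\dot\ell_\theta=\phi_\gamma-\nu,\qquad\nu=\sum_{0<\gamma_j<1}\frac{\xi_j-\gamma_j}{1-\gamma_j}h_j^{*\perp}(U_j).$$

The posterior $p$-quantile of $\sqrt n(\tau-\tau_0)$ is thus
$$\mathbb G_n\phi_\gamma-\mathbb G_n\nu+\Phi^{-1}(p)V_\gamma^{1/2}+o_p(1).$$
Given $\mathcal D$, the Lindeberg theorem shows that $\mathbb G_n\nu$ converges in law to $N(0,B^2)$ almost surely. By Markov's inequality the remainder is also conditionally negligible, in probability. The limit has unique median zero, including when $B=0$. Taking conditional medians proves (4). ∎

### B.3 Proofs of Theorem 2 and Corollary 1

Call $(t,h)$ *feasible* if $h_j^\perp=0$ for trusted $j$ and $(\|h_j^\perp\|^2)_{j\in J}\in\mathcal K$.

**Lemma 4.** *(i) For each feasible $(t,h)$, there are $L$ and a sequence in $\mathcal P_n(L)$ with $\psi_n=\psi_0+t/\sqrt n$ and score $s_{t,h}$.*

*(ii) Let $P_n\in\mathcal P_n(L)$ have its unrestricted marginals equal to those of $P_0$. Then $P_n^n$ is contiguous to $P_0^n$. Every subsequence has a further subsequence along which, for some feasible $(t,h)$, we have $\sqrt n(\psi_n-\psi_0)\to t$ and*
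$$\mathbb G_nf\Rightarrow N(\langle f,s_{t,h}\rangle,\|f\|^2)\quad\text{under }P_n,$$
*for every square integrable $f(U)$ with $P_0$-mean zero.*

*Proof.* In both parts the marginal densities take the form

$$f_j(y;\eta_{jn})\big[1+n^{-1/2}k_{jn}\{F_j(y;\eta_{jn})\}\big], \tag{17}$$

where $\|k_{jn}\|^2$ is $n$ times the chi-square divergence.

(i) Write $h_j=e_j^\top g_j+h_j^\perp$ and set $\eta_{jn}=\eta_{0j}+e_j/\sqrt n$. Obtain $k_{jn}$ by truncating $h_j^\perp$ at $\pm n^{1/4}$ and centering, which does not increase its norm. Now apply Lemma 1(ii).

(ii) **Step 1.** Changing $\eta_0$ to $\eta_n$ preserves contiguity, by Lemma 1(ii) along subsequences. So does changing $\psi_0$ to $\psi_n$ with any marginals held fixed, by Assumption 1 and the quantile transformation. It remains to insert the factors in (17), one marginal at a time, with copula density $c$.

Put $K(x)=\int_0^xk_{jn}$ and $D(x)=x+n^{-1/2}K(x)$. After a common quantile transformation, we must compare $c$ with
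$$\tilde c(u)=c(u_1,\dots,D(u_j),\dots,u_d)D'(u_j).$$
If $\|k_{jn}\|^2\le\bar\rho$, then $|K(x)|\le\{\bar\rho x(1-x)\}^{1/2}$. Let $E$ be the set where both $x$ and $D(x)$ lie in $[\alpha/n,1-\alpha/n]$. Under $\tilde c$, the probability that $u_j\notin E$ is at most $(4\alpha+2\sqrt{\bar\rho\alpha})/n$.

On $E$, the ratio $D(x)/x$ is at most $1+\sqrt{\bar\rho/\alpha}$. It is at least $1/2$ when $x\ge4\bar\rho/n$, and at least $\alpha/(4\bar\rho)$ otherwise. The same bounds hold for $\{1-D(x)\}/(1-x)$. Hence, on $E$,
$$|\operatorname{logit}D(x)-\operatorname{logit}x|\le M\min\Big\{1,\frac{|K(x)|}{\sqrt n\,x(1-x)}\Big\}.$$
We have $\int D'^2\le1+\bar\rho/n$ and $D'^2\le2+2k_{jn}^2/n$. Assumption 2(i) and Hardy's inequality therefore give
$$\int_{u_j\in E}\frac{\tilde c^2}{c}\le\int_ED'^2\big[1+M\{\operatorname{logit}D(x)-\operatorname{logit}x\}^2\big]dx\le1+\frac{M_\alpha}{n}.$$
By Cauchy–Schwarz, an event of probability $p_n$ under $c^{\otimes n}$ has probability at most $4\alpha+2\sqrt{\bar\rho\alpha}+e^{M_\alpha/2}\sqrt{p_n}$ under $\tilde c^{\otimes n}$. Since $\alpha>0$ is arbitrary, contiguity follows.

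**Step 2.** Pass to a subsequence with $\sqrt n(\theta_n-\theta_0)\to(t,e)$ and $k_{jn}\to k_j$ weakly in $L^2$. Put $h_j=e_j^\top g_j+k_j$. Since $\|h_j^\perp\|\le\liminf_n\|k_{jn}\|$, the pair $(t,h)$ is feasible.

The primitives of $k_{jn}$ converge uniformly. The true probability transforms $\tilde U$, which have law $C(\cdot;\psi_n)$, therefore satisfy
$$U_j=\tilde U_j-n^{-1/2}H_j(\tilde U_j)+o(n^{-1/2})$$
uniformly. For smooth $f$, Taylor's theorem and (6) give $\sqrt n\,\mathbb E_{P_n}f(U)\to\langle f,s_{t,h}\rangle$, and the central limit theorem gives the claim.

For general $f$, take smooth centered $f_m\to f$ in $L^2$. For every $m_n\to\infty$, the variable $\mathbb G_n(f-f_{m_n})$ tends to zero under $P_0$, and hence under $P_n$. This extends the limit to $f$. ∎

Let $\gamma$ be compatible. The estimators $\hat\tau_{\gamma,p}$ use only the ranks of unrestricted marginals, so Lemma 4(ii) applies without loss of generality. Combining it with (4), (9) and Cauchy–Schwarz, along subsequences of any sequence in $\mathcal P_n(L)$ we obtain

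$$\sqrt n(\hat\tau_\gamma-\tau)\Rightarrow N(\beta,\sigma^2),\qquad\beta^2\le\lambda_\gamma B^2. \tag{18}$$

**Proof of (a).** The risk bound follows from (10) and (18). By (4), the limiting noncoverage probability is $P\{|N(\beta,\sigma^2)|>zV_\gamma^{1/2}\}$, which increases with $|\beta|$. With $b=B/V_\gamma^{1/2}<1$, it is at most

$$\Phi\Big(-\frac{z-b}{\sqrt{1-b^2}}\Big)+\Phi\Big(-\frac{z+b}{\sqrt{1-b^2}}\Big).$$

The derivative of this expression in $b$ has the sign of $(1-zb)e^{2zb/(1-b^2)}-(1+zb)$. This is negative if $zb\ge1$. If $zb<1$, it is nonpositive because $z^{2k}\ge3^k\ge2k+1$ implies
$$\operatorname{artanh}(zb)=zb\sum_{k\ge0}\frac{(zb)^{2k}}{2k+1}\ge\frac{zb}{1-b^2}.$$
The expression is therefore at most its value $2\Phi(-z)$ at $b=0$. Kaplan and Liu (2024) found this Gaussian inequality and its 91.7% threshold numerically.

**Proof of (b).** By (8), $V_\gamma$ is convex and nonincreasing in $\kappa$. The maximizer in (8) solves a coercive linear system and so depends continuously on $\kappa$. Hence $V_\gamma$ is continuously differentiable, with
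$$\partial V_\gamma/\partial\kappa_j=-\|h_j^{*\perp}\|^2 .$$
The set $\Gamma$ of within-budget $\kappa$ is compact and convex, so a minimizer exists. At that minimizer, $\sum_{j\in J}\kappa_j\|h_j^{*\perp}\|^2\le B^2$ for every $\kappa\in\Gamma$.

By separation, $\mathcal K=\{\rho\ge0:\kappa^\top\rho\le1\text{ for all }\kappa\in\Gamma\}$. Thus $a(t^*,h^*)$ is feasible for every real $a$ with $|a|B\le1$.

Use the corresponding sequences from Lemma 4(i), for $|a|\le a_0<1/B$. They have scores $a\phi_{\gamma^*}$, so the experiments converge to that of observing $X\sim N(a,\sigma^{-2})$. The target is $\sqrt n(\tau-\tau_0)=aV^*$.

For estimating $a\in[-a_0,a_0]$ from $X$, the minimax squared error among linear rules is $(\sigma^2+a_0^{-2})^{-1}$. The minimax squared error among all rules is at least $4/5$ of this (Donoho et al., 1990).

An asymptotically linear estimator converges to a multiple of $X$ plus independent centered noise. Any estimator can be clipped to the range of the target without increasing its loss. It then converges along a subsequence to a randomized rule based on $X$, by the asymptotic representation theorem (van der Vaart, 1998, Chapter 9). Let $a_0\uparrow1/B$. Since $V^{*2}/(\sigma^2+B^2)=V^*$, both lower bounds follow. Finally, $\hat\tau_{\gamma^*}$ is asymptotically linear, so part (a) gives $\mathcal R(\hat\tau_{\gamma^*})=V^*$.

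**Proof of (c).** Minimize $\|s_{t,h}\|^2$ over feasible pairs with $v^\top t=\delta$. This set is closed and convex, so Lemma 1 gives a minimizer $(\bar t,\bar h)$. Write the budget constraint as $\|h_j^\perp\|^2\le\rho_j$ with $\rho\in\mathcal K$. Slater's condition holds at $h=0$, so there are finite multipliers $\kappa_j\ge0$. Let $\gamma$ be the corresponding compatible vector.

Then $(\bar t,\bar h)$ minimizes the expression in braces in (3) subject to $v^\top t=\delta$, and $\sum_{j\in J}\kappa_j\|\bar h_j^\perp\|^2=\lambda_\gamma$. By (8), $(\bar t,\bar h)=a(t^*,h^*)$ with $a=\delta/V_\gamma$. Hence $\lambda_\gamma=a^2B^2$, and (18) gives $|\beta|\le aB^2$. Since $\delta-aB^2=a\sigma^2$,
$$\mathcal R_\delta(\hat\tau_\gamma)\le\Phi(-a\sigma).$$

Conversely, let $P_n^\pm$ be the sequences of Lemma 4(i) for $\pm(\bar t,\bar h)$. They have scores $\pm a\phi_\gamma$ and targets $\tau_0\pm\delta/\sqrt n$. For any $T$, the Neyman–Pearson lemma gives
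$$P_n^+(T_n\le\tau_0)+P_n^-(T_n\ge\tau_0)\ge2\Phi(-a\sigma)-o(1).$$
Thus $\mathcal R_\delta(T)\ge\Phi(-a\sigma)$.

**Proof of (d).** For the first budget, $\Gamma=\prod_j[0,1/\bar\rho_j]$, and $V_\gamma$ is nonincreasing in $\kappa$. For the second claim, insert in (3) the minimizer for the cut, and use $\|h_j^\perp\|\le\|s_{t,h}\|$. This gives
$$I_\gamma\preceq\Big(1+\sum_{j\in J}\kappa_j\Big)I_{\rm cut}.$$
Every within-budget vector satisfies $\bar\rho\sum_{j\in J}\kappa_j\le1$. ∎

**Proof of Corollary 1.** The vectors $\gamma^0,\dots,\gamma^k$ are all within budget. If their intervals all contain $\tau$, then $T_n$ and $\tau$ both lie in $\mathrm{CI}_{\gamma^k}(z)$. In that case $n(T_n-\tau)^2\le4z^2V_{\gamma^k}+o_p(1)$.

By Theorem 2(a), the complementary event has limiting probability at most $(m+1)e^{-z^2/2}$. We always have $T_n\in\mathrm{CI}_{\rm cut}(z)$. So $\sqrt n|T_n-\tau|$ is bounded by a variable converging in law to $(|X|+z)V_{\rm cut}^{1/2}$, with $X$ standard normal, whatever the suspect marginals are. Cauchy–Schwarz and $\{\mathbb E(|X|+z)^4\}^{1/2}\le4z^2$ complete the proof. ∎

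### B.4 Sufficient conditions for Assumption 2

If $u_j(1-u_j)\ell_j$ is bounded, then $\log c$ is Lipschitz in $\operatorname{logit}u_j$, and Assumption 2(i) follows. This covers three families.

- **Student.** With $x_j$ the marginal quantile, $\partial_{x_j}\log c=O\{(1+|x_j|)^{-1}\}$ and $u_j(1-u_j)\,dx_j/du_j=O(1+|x_j|)$.
- **Clayton, $\psi>0$.** Here $u_j\ell_j$ is an affine function of $u_j^{-\psi}/(\sum_lu_l^{-\psi}-d+1)\in(0,1]$.
- **Gumbel, $\psi>1$.** With $x_j=-\log u_j$, we have $\partial_{x_j}\log c=O(1+1/x_j)$ and $u_j(1-u_j)|dx_j/du_j|\le\min(1,x_j)$.

In each case a second differentiation shows that $\ell_{jk}$ is bounded when $u_j,u_k\in E$, which gives (ii).

Gaussian and skew-normal copulas come from smooth densities $e^{-\Psi}$ with $aI\preceq\nabla^2\Psi\preceq bI$ for some $0<a\le b$. Their marginal densities are log-concave, and so are at least $\epsilon\min(u,1-u)$ at the $u$-quantile. Hence the marginal quantile $x_j$ is Lipschitz in $\operatorname{logit}u_j$.

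Let $\Lambda$ be the log ratio of the conditional densities given $x_j'$ and given $x_j$. It is $b|x_j'-x_j|$-Lipschitz in $x_{-j}$, and has nonpositive mean given $x_j$. Under an $a$-strongly log-concave law, an $l$-Lipschitz function $f$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{l^2/(2a)}$ (Ledoux, 2001, Chapter 5). Thus
$$\mathbb E(e^{2\Lambda}\mid x_j)\le\exp\{2b^2(x_j'-x_j)^2/a\},$$
which gives (i). For (ii), use $|\ell_{jk}|\le M(1+|x|)$ when $u_j,u_k\in E$, together with $|x_l|\le M(1+|\operatorname{logit}u_l|)$.

Assumption 1 must be checked separately. For example, it excludes the skew-normal copula at zero skewness, where the information is singular.

## C Calculations for the examples

**Derivation of (5).** Let $x_j=\Phi^{-1}(u_j)$ and $e(u_j)=x_j^2-1$. Then $A_je$ is the Gaussian score for the log scale of coordinate $j$. Integration by parts shows that $A_j^*$ maps centered quadratic forms in $x$ to multiples of $e$. By the first-order conditions and symmetry, the minimizer in (3) has $h_1=h_2=ae$. At $t=1$ the objective is

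$$\frac{1+\psi_0^2}{(1-\psi_0^2)^2}-\frac{4a\psi_0}{1-\psi_0^2}+4(1+\kappa)a^2,$$

and its minimum over $a$ is (5).

**Proof of Theorem 3.** The cosine integrates to zero in $u_1$, and changes sign when $u_2$ increases by $1/2$. So $c(\cdot;\psi)$ is a copula density. The family is identifiable, smooth on the closed square and bounded below, and its information is positive. The assumptions therefore hold.

**Step 1.** Put $\omega=2\pi(u_1-N^2u_2)$ and $\zeta=\sin\omega/(2+\cos\omega)$. Then
$$\dot\ell=q\zeta,\qquad\ell_1=-2\pi\zeta,\qquad\ell_2=2\pi N^2\zeta.$$
Also $\mathbb E(\zeta\mid U_2)=0$ and $\mathbb E(\zeta^2\mid U_2)=\iota:=1-\sqrt3/2$. Hence
$$\|\dot\ell+A_2h\|^2=\int h^2+\iota\int(q+2\pi N^2H)^2 .$$
Expanding $H$ in the sine basis gives, for $\gamma_1=1$ and $\kappa=\kappa_2$,

$$I_\gamma=\frac{\iota(1+\kappa)}{1+\kappa+\iota N^4/4}+\frac{\iota(1+\kappa)}{1+\kappa+\iota N^2/4}.$$

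Theorem 2(d) selects $\kappa=N^2$, so $V^*\le1/\iota+1/4<8$. We also have $V_{\rm cut}\ge N^2/5$ and $V_{\rm full}=1/(2\iota)<4$. Thus $V_{\rm cut}-V_{\rm full}\ge N^2/8$.

**Step 2.** We have $\phi_{\rm full}=\dot\ell/(2\iota)$. Put $k=A_2^*\phi_{\rm full}$. Then $\langle k,h\rangle=\pi N^2\int qH$, which gives
$$\|k\|^2=(N^4+N^2)/16 .$$
Moreover $A_1^*\phi_{\rm full}=0$, because $c\zeta^2$ has period $N^{-2}$ in $u_2$ and is therefore orthogonal to $q$.

**Step 3.** The pseudo log likelihood in (i), normalized by the box volumes and divided by $n$, converges uniformly to $\mathbb E\log c(U;\psi)$. Its maximizer is therefore consistent. Averaging over a box changes each score by $O(1/n)$. The Taylor expansion used for (13), applied at (1), shows that the maximizer is asymptotically linear with influence function
$$\phi_{\rm full}-(1-\gamma_2)k(U_2).$$
The two terms are orthogonal, so its variance is at least $(1-\gamma_2)^2\|k\|^2$. In the feasible direction $t=0$, $h_2=k/(N\|k\|)$, its bias is $\gamma_2\|k\|/N$. Hence
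$$\mathcal R(T)\ge\|k\|^2\{(1-\gamma_2)^2+\gamma_2^2/N^2\}\ge\frac{\|k\|^2}{1+N^2}=\frac{N^2}{16}.$$

**Step 4.** For $|t|\le N/4$, the direction $(t,h)$ with $h_2=-tk/\|k\|^2$ is feasible. Along it, $\sqrt n\,\hat\tau_{\rm full}$ converges to a centered normal variable, and
$$\sqrt n(\hat\tau_{\rm cut}-\hat\tau_{\rm full})\Rightarrow X\sim N(t,V_{\rm cut}-V_{\rm full}).$$
The two limits are independent, since (9) gives $\phi_{\rm cut}-\phi_{\rm full}\perp\phi_{\rm full}$. An estimator in (ii) thus has risk at least $\sup_{|t|\le N/4}\mathbb E\{g(X)-t\}^2$. The bound of Donoho et al. (1990) gives
$$\mathcal R(T)\ge\frac45\Big(\frac8{N^2}+\frac{16}{N^2}\Big)^{-1}=\frac{N^2}{30}.\qquad∎$$
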